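\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Digits}{\textsc{Digits}}
\newcommand{\Lcs}{\mathcal{L}}
\newcommand{\coin}{\mathtt{r}}
\newcommand{\tick}{\mathtt{t}}

\begin{document}
\title{The Cost of Precision in Probabilistic Lossy Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability probabilities of a probabilistic lossy channel system (pLCS) can be approximated within $\varepsilon=2^{-n}$ by exploring its runs up to a horizon linear in $n$. For a fixed system, this takes time polynomial in $1/\varepsilon$. We show that precision is much cheaper, and that its cost depends on the number of channels. Fix a pLCS with rational loss probability and a target that is upward-closed or, more generally, piecewise testable. The input consists of $n$ and an initial configuration $x$. We give deterministic algorithms running in time $\poly(|x|)\,2^{O(\sqrt n)}$ in general, and in time $\poly(|x|)\,2^{O((n\log n)^{1/3})}$ for a single channel. Conversely, for every rational loss probability we construct two fixed systems, with one and two channels, for which the problem is $\#\mathrm P$-hard. Under the Exponential Time Hypothesis, they show that both running times are optimal up to logarithmic factors in the exponent. Finally, the reachability probabilities of all pLCS are polynomial-time computable reals if and only if every function of the unary counting class $\#\mathrm P_1$ is computable in polynomial time. Hence, unless $\mathrm E=\mathrm{NE}$, some one-channel system has a reachability probability with no elementary closed form.
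\end{abstract}

\section{Introduction}

\paragraph*{General context.}
A probabilistic lossy channel system (pLCS) is a finite controller that uses unbounded FIFO channels, in which every message is lost with a fixed probability at every step~\cite{ABRS05}. These systems model protocols over unreliable links, and they are a central example in the verification of infinite Markov chains. Their reachability probabilities can be approximated to any precision. In terms of the size of the system, even deciding whether such a probability is positive has no primitive recursive algorithm~\cite{Sch02}. We therefore fix the system and the target, and ask how the work grows with the number $n$ of binary digits requested.

\paragraph*{Approximation and horizons.}
Iyer and Narasimha~\cite{IN97} introduced approximation by path enumeration. Rabinovich~\cite{Rab06} gave an algorithm, with complexity bounds, for $\omega$-regular properties. Abdulla, Ben Henda and Mayr~\cite{ABM07} identified decisiveness as the reason why enumeration terminates, and the method was recently extended to probabilistic well-structured transition systems~\cite{FFFY26}. Building on eagerness~\cite{ABMS06}, Faure, Finkel and Ye~\cite{FFY26} bounded the required depth in advance: from a configuration with $|x|$ messages, $O(n+\log(|x|+2))$ steps suffice. A system that sends random bits already has $2^{\Theta(n)}$ configurations within this horizon. Exploration thus costs a power of $1/\varepsilon=2^n$. The horizon does not tell us whether this cost is necessary, or whether time polynomial in $n$ is possible.

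\paragraph*{Exact values.}
Rabinovich also asked whether these probabilities can be expressed by standard mathematical functions (see~\cite[Section~1]{ABM07}). A partial answer is given in~\cite{ABM07}: one cannot effectively construct a formula of real arithmetic that describes the probability as a function of the loss rate. This concerns uniform constructions, and says nothing about the value attached to one system.

\paragraph*{Our approach.}
We measure a run by the total time that its messages spend in the channels, instead of by its length. Only runs in which this total is $O(n)$ affect the first $n$ digits. Holding $s$ messages at once costs about $s^2$, since they have different ages, so only contents of length $O(\sqrt n)$ matter. With one channel, a run is moreover a sequence of \emph{rounds}, each of which consumes what the previous one has sent. A block of $k$ rounds with $s$ messages each costs about $ks^2$. It can be evaluated round by round, in time exponential in $s$, or by processing all its rounds in parallel, in time roughly exponential in $k$. One of $s$ and $k$ is $O(n^{1/3})$. For the lower bounds, we show that a loss-free computation, however unlikely, can be read off the last digits of the probability.

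Cutting a computation along its cheaper direction is an old idea. It appears in crossing-sequence arguments for tapes and queues~\cite{Pat72,LLV92}, in Baker's layering technique~\cite{Bak94} and in tree-width bounds for queue systems~\cite{MP11}. Here it must be applied to a weighted sum over all runs, whose cuts lie in different places, and to targets that inspect the whole channel. Our lower bounds borrow the simulation of a tape by a rotating channel~\cite{BZ83} and the recovery of a count from the digits of a number~\cite{Val79}.

\paragraph*{Contributions.}
Throughout, the loss probability is rational and the target is piecewise testable. This includes upward-closed targets and finite targets.
\begin{itemize}
\item \emph{Algorithms} (Theorem~\ref{thm:upper}). For a fixed system and target, $n$ digits can be computed from any configuration $x$ in time $\poly(|x|)\,2^{O(\sqrt n)}$, and in time $\poly(|x|)\,2^{O((n\log n)^{1/3})}$ if there is one channel. The same bounds hold for fixed $\omega$-regular properties of the control states.

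\item \emph{Lower bounds} (Theorem~\ref{thm:lower}). With $x$ as part of the input, the problem is $\#\mathrm P$-hard for a fixed one-channel system. Under the Exponential Time Hypothesis (ETH), the exponent $1/3$ is optimal for one channel, and the exponent $1/2$ is optimal already for two.

\item \emph{Individual probabilities} (Theorem~\ref{thm:real}). All reachability probabilities are polynomial-time computable reals if and only if every $\#\mathrm P_1$ function is computable in polynomial time. This parallels the characterization of integration by Friedman and Ko~\cite{Fri84,Ko91}. If $\mathrm E\neq\mathrm{NE}$, it answers Rabinovich's question negatively for elementary closed forms, with a single system.
\end{itemize}
The bound $2^{O(\sqrt n)}$ is the easy one: for a short initial configuration, it only uses the fact that long contents are improbable. To our knowledge, the one-channel bound and all the lower bounds are new.

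\paragraph*{Roadmap.}
Section~\ref{sec:prelim} defines the model and the problem. Section~\ref{sec:life} develops two tools based on the lifetimes of messages, which Section~\ref{sec:upper} turns into algorithms. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:real} treats individual probabilities, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Probabilistic lossy channel systems}

\begin{definition}[pLCS]
A \emph{pLCS} is a tuple $\Lcs=(Q,C,\Sigma,\Delta,W,p)$. The finite sets $Q$, $C$ and $\Sigma$ consist of control states, channels and letters. The finite set $\Delta$ consists of \emph{emission} rules $q\xrightarrow{c!a}q'$, \emph{reception} rules $q\xrightarrow{c?a}q'$ and \emph{internal} rules $q\to q'$. The map $W$ gives each rule a positive integer weight, and $p\in(0,1)\cap\Rat$ is the loss probability. Every control state has an outgoing emission or internal rule.
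\end{definition}

A configuration is a pair $x=(q,(w_c)_{c\in C})$ with $w_c\in\Sigma^*$, and $|x|=\sum_c|w_c|$. As in~\cite{FFY26}, a step has two phases. In the \emph{loss phase}, each message is deleted independently with probability $p$. In the \emph{action phase}, an enabled rule leaving the current control state is chosen with probability proportional to its weight. A reception $c?a$ is enabled when $w_c$ starts with $a$, and removes that message. The other rules are always enabled, and an emission $c!a$ appends $a$ to $w_c$. This defines a Markov chain $(X_j)_{j\ge0}$, with law $\Prob_x$ when $X_0=x$. We write $\tau_A=\inf\{j:X_j\in A\}$, and we fix a common denominator $\Lambda\ge2$ of $p$ and of all the probabilities with which a rule can be chosen.

Let $v\sqsubseteq w$ mean that $v$ is a scattered subword of $w$. A set of configurations is \emph{piecewise testable} if it is a finite Boolean combination of conditions ``the control state is $q$'' and ``$v\sqsubseteq w_c$''. Upward-closed sets are piecewise testable by Higman's lemma. So are finite sets, since a word $w$ is the only word that has $w$ as a subword and no subword of length $|w|+1$.

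\subsection{The approximation problem}

Fix a pLCS $\Lcs$ and a piecewise testable set $A$. All implicit constants may depend on $\Lcs$ and $A$, and logarithms are in base $2$.

\smallskip
\noindent\textbf{Problem} $\Digits(\Lcs,A)$.

\emph{Input:} a configuration $x$ and an integer $n\ge2$ in unary.

\emph{Output:} $p^*\in\Rat$ such that $p^*\le\Prob_x(\tau_A<\infty)\le p^*+2^{-n}$.
\smallskip

\begin{proposition}[Horizon~\cite{FFY26}]\label{prop:horizon}
There is an integer $\kappa\ge1$ such that $\Prob_x(T<\tau_A<\infty)\le2^{-n}$ for all $x$, $n$ and $T\ge\kappa(n+\log(|x|+2))$.
\end{proposition}

This is the horizon theorem of~\cite[Section~5.2]{FFY26}, which holds for arbitrary targets. It applies for any number of channels, because the weight $|x|+1$ has finite sublevel sets and satisfies the drift condition $\Exp_x[|X_1|+1]\le(1-p)(|x|+1)+1+p$. Our algorithms use $\kappa$ as a constant. It is computable when $A$ is upward-closed~\cite{FFY26}.

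\subsection{Weighted automata and transducers}

A \emph{representation} of dimension $D$ of a function $f\colon\Sigma^*\to\Rat_{\ge0}$ consists of a row vector $\alpha$, $D\times D$ matrices $(M_a)_{a\in\Sigma}$ and a column vector $\beta$, with non-negative rational entries, such that $f(a_1\cdots a_m)=\alpha M_{a_1}\cdots M_{a_m}\beta$. We use three standard constructions.
\begin{itemize}
\item A sum of functions is represented by a direct sum.
\item The restriction $\mathbf 1_{>s}f$ of $f$ to words longer than $s$ is represented in dimension $(s+2)D$, by a product with a length counter.
\item The restriction $\mathbf 1_{\le s}f$ is represented in dimension $|\Sigma^{\le s}|$, whatever $D$ is, by a prefix tree that stores its values.
\end{itemize}

A \emph{transducer} is a finite directed multigraph with initial and final vertices. Each edge has an input and an output in $\Sigma\cup\{\epsilon\}$ and a non-negative rational weight, and the edges with input $\epsilon$ form no cycle. The weight of a path is the product of the weights of its edges. The transducer computes $K(w,w')$, the total weight of the paths from an initial to a final vertex with input $w$ and output $w'$. We put $(Kf)(w)=\sum_{w'}K(w,w')f(w')$. The next lemma is classical.

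\begin{lemma}\label{lem:compose}
From a transducer for $K$ with $N$ vertices and a representation of $f$ of dimension $D$, one obtains a representation of $Kf$ of dimension $ND$.
\end{lemma}
\begin{proof}
Put $M_\epsilon=I$. Let $E_{ij}$ be the $N\times N$ matrix units, and let $\iota$ and $\phi$ be the indicator vectors of the initial and final vertices. For $a\in\Sigma\cup\{\epsilon\}$, let $Z_a$ be the sum of $\omega E_{ij}\otimes M_b$ over the edges from $i$ to $j$ with input $a$, output $b$ and weight $\omega$. Then $Z_\epsilon^N=0$, and we put $Z^*=\sum_{i<N}Z_\epsilon^i$. The expansion of
\[
(\iota\otimes\alpha)Z^*\,(Z_{a_1}Z^*)\cdots(Z_{a_m}Z^*)\,(\phi\otimes\beta)
\]
has one term for each path from an initial to a final vertex with input $a_1\cdots a_m$. That term is the weight of the path times the value of $f$ on its output. \qed
\end{proof}

\section{Lifetimes of messages}\label{sec:life}

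Fix a horizon $T\ge2$ and put $H=2T+1$. We observe the chain after every phase, at \emph{instants} $0,1,\dots,H$, and write $Y_u$ for the configuration at instant $u$. Thus $Y_{2j}=X_j$. A loss phase leads from an even instant to the next one, and an action phase from an odd instant to the next one. An instant $u$ is \emph{bad} if it is even and $Y_u\in A$. Hence $\tau_A>T$ if and only if no instant of $[0,H)$ is bad.

Losses can be generated in the following equivalent way. A message that appears at instant $t$ draws an independent \emph{lifetime} $G\ge1$, with $\Prob(G>i)=(1-p)^i$. It is lost in the $G$-th loss phase after $t$, unless it has been received earlier. Its \emph{expiry} $e$ is the instant at which this phase ends, replaced by $\infty$ if it exceeds $H$. We write $\lambda_t$ for the law of $e$. The message is present at an instant $u\in[t,H]$ if and only if $e>u$ and it has not been received. When the chain is started at an instant $t$, the messages already present also draw their expiries from $\lambda_t$.

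\subsection{Crowds}

A message is \emph{fresh} if it is sent during the run, and so does not belong to the initial configuration. Given $s\in\Nat$, a \emph{crowd} is a set of more than $s$ fresh messages that are all present at one same instant of $[0,H]$.

\begin{lemma}\label{lem:crowd}
There is an integer $\gamma$, depending only on $p$, with the following property. If $(k+1)s^2\ge\gamma T$, then from any initial configuration the probability that there exist $k+1$ pairwise disjoint crowds is at most $2^{-T}$.
\end{lemma}
\begin{proof}
Draw independent lifetimes $G_1,\dots,G_T$, and give $G_j$ to the message sent in step $j$, if there is one. The members of a crowd were sent in distinct steps. The $i$-th most recent of them has therefore survived at least $i-1$ loss phases, and its lifetime is at least $i$. So the lifetimes in a crowd add up to more than $s^2/2$, and $k+1$ disjoint crowds force $\sum_jG_j>\gamma T/2$. Choose $\theta$ with $1<\theta<1/(1-p)$, so that $\Exp[\theta^{G_1}]$ is finite. By Markov's inequality, the event has probability at most $(\Exp[\theta^{G_1}]\,\theta^{-\gamma/2})^T$. This is at most $2^{-T}$ for $\gamma$ large enough. \qed
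\end{proof}

\subsection{Profiles and readers}

Membership in $A$ depends on all the messages present. We now show how to follow it while storing only $O(\log T)$ bits about a channel content.

Let $\mathcal V$ be a finite set of words that is closed under factors and contains $\Sigma$ and all the words in the description of $A$. A \emph{timed word} $z$ is a sequence of pairs $(a,e)$ of a letter and an expiry. For $0\le u\le H$, let $z|_u$ be the word formed by the letters of $z$ whose expiry exceeds $u$. The \emph{profile} of $z$ is the map
\[
\mu_z\colon\mathcal V\to\{-1,0,\dots,H\},\qquad \mu_z(v)=\max\{u\in[0,H]:v\sqsubseteq z|_u\},
\]
with $\max\emptyset=-1$. Let $\Pi$ be the set of all maps from $\mathcal V$ to $\{-1,\dots,H\}$, so that $|\Pi|=T^{O(1)}$. For $\rho,\sigma\in\Pi$, put $(\rho\cdot\sigma)(v)=\max_{v=v'v''}\min(\rho(v'),\sigma(v''))$. We have $z|_{u+1}\sqsubseteq z|_u$, and an embedding into a concatenation splits into two embeddings. Therefore
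\begin{equation}\label{eq:profile}
v\sqsubseteq z|_u\iff\mu_z(v)\ge u,\qquad\text{and}\qquad\mu_{zz'}=\mu_z\cdot\mu_{z'}.
\end{equation}

Let $w$ be the content of a channel at an instant $t$. A \emph{reader} for $w$ is a nondeterministic device that scans $w$ once and draws the expiries as it goes. It stores a pair $(h,\rho)$. Here $h$ is a timed letter or $\bot$, which counts as the empty timed word, and $\rho\in\Pi$ is a guess for the profile of the unread suffix. Choices have weight $1$ unless stated otherwise, and an execution that violates a requirement is discarded. The operations are as follows.
\begin{itemize}
\item \textsc{Start}: set $h=\bot$ and choose any $\rho\in\Pi$.
\item \textsc{Read}: consume the next letter $a$ of $w$. Choose $e$ with weight $\lambda_t(e)$, and choose $\rho'$ such that $\rho=\mu_{(a,e)}\cdot\rho'$. Replace $(h,\rho)$ by $((a,e),\rho')$.
\item \textsc{Advance}$(u)$: if $h$ has expiry at most $u$, set $h=\bot$. Then, while $h=\bot$ and $\rho(a)\ge u$ for some $a\in\Sigma$, perform \textsc{Read} and set $h=\bot$ again if its expiry is at most $u$.
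\item \textsc{Finish}: \textsc{Read} all the remaining letters, and require $\rho=\mu_\epsilon$.
\end{itemize}
We call \textsc{Advance}$(u)$ at each instant $u=t,t+1,\dots$, and we set $h=\bot$ when the message $h$ is received.

\begin{lemma}\label{lem:reader}
For each choice of expiries for $w$, exactly one sequence of guesses passes \textsc{Finish}. In this sequence, $\rho$ is always the profile of the unread timed suffix $z$. After \textsc{Advance}$(u)$, the messages of $w$ that are still present spell $(hz)|_u$. The first of them is $h$, and $h=\bot$ if there is none.
\end{lemma}
\begin{proof}
The requirement of \textsc{Finish} and the equations of \textsc{Read} determine the guesses from the last to the first. By~\eqref{eq:profile}, they are the profiles of the suffixes. With these guesses, the test in \textsc{Advance}$(u)$ asks whether some unread message has expiry greater than $u$. Before \textsc{Finish}, a message leaves $h$ only when it has expired or has been received. Since a reception removes the first message present, the remaining claims follow by induction on $u$. \qed
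\end{proof}

\section{Beyond path enumeration}\label{sec:upper}

\subsection{Rounds}

Assume that $\Lcs$ has one channel, and start the chain at an instant $t<H$ in a configuration $(q,w)$. Call the messages of $w$ \emph{old} and those sent afterwards \emph{new}.

\begin{definition}[Round]
The \emph{round} starting at $t$ ends at the first instant $t'>t$ at which no old message is present, or at $H$ if there is no such instant before $H$. Its \emph{output} is the word spelt by the new messages present when it ends. We let $K_{t,q}^{t',q'}(w,w')$ be the probability that the round ends at $t'$, in control state $q'$, with output $w'$, and that no instant of $[t,t')$ is bad.
\end{definition}

At each instant $u\in[t,t')$, either the head of the channel is an old message, or $u=t$ and the channel is empty. Thus no new message enables a rule or is received during the round. If $t'<H$, then $Y_{t'}=(q',w')$.

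\begin{lemma}\label{lem:round}
Each $K_{t,q}^{t',q'}$ is computed by a transducer with $T^{O(1)}$ vertices, which can be constructed in time $T^{O(1)}$.
\end{lemma}
\begin{proof}
The transducer runs a reader on its input. It also stores an instant $u$, a control state $r$, and the profile $\sigma$ of the new messages sent so far. It sets $u=t$, $r=q$ and $\sigma=\mu_\epsilon$, performs \textsc{Start}, and repeats the following.
\begin{enumerate}
\item Perform \textsc{Advance}$(u)$.
\item If $u=H$, or if $u>t$ and $h=\bot$, then require $(u,r)=(t',q')$, perform \textsc{Finish} and stop.
\item If $u$ is even, require that the current configuration is not in $A$. For this test, the control state is $r$, and $v$ is a subword of the channel if $(\mu_h\cdot\rho\cdot\sigma)(v)\ge u$.
\item If $u$ is odd, choose a rule enabled in state $r$ with head $h$, with its probability as weight, and update $r$. For a reception, set $h=\bot$. For an emission of $a$, choose $e$ with weight $\lambda_{u+1}(e)$, replace $\sigma$ by $\sigma\cdot\mu_{(a,e)}$, and output $a$ if $e>t'$.
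\item Increase $u$ by one.
\end{enumerate}
A vertex consists of a point of this program and the values of $u,r,h,\rho,\sigma$, so there are $T^{O(1)}$ vertices. Every cycle of the program reads a letter or increases $u$, so the edges with input $\epsilon$ form no cycle.

An outcome of the round is given by the expiries of the old messages, the rules fired and the expiries of the new messages. Its probability is the product of the corresponding weights. By Lemma~\ref{lem:reader}, it has exactly one sequence of guesses that can pass \textsc{Finish}. With these guesses, item~2 detects the end of the round, item~3 is correct by~\eqref{eq:profile}, and item~4 uses the true head. The paths from an initial to a final vertex with input $w$ are therefore in weight-preserving bijection with the outcomes that end at $t'$, in state $q'$, with no bad instant in $[t,t')$. No new message is received in the round, so those present at $t'$ are exactly those with $e>t'$. These are the letters that the transducer outputs. \qed
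\end{proof}

\subsection{One channel}

A run may have up to $H$ rounds, and composing that many transducers is too expensive. However, few rounds have a long output, and short outputs can be tabulated. Put
\[
s=\lceil(T\log T)^{1/3}\rceil,\qquad k=\lceil\gamma T/s^2\rceil .
\]
Then $s\le T$ and $(k+1)\log T=O(s)$. Call a round \emph{wide} if its output is longer than $s$.

Start the chain at instant $t$ in $(q,w)$, and cut $[t,H]$ into consecutive rounds. Let $V_j^{t,q}(w)$ be the probability that no instant of $[t,H)$ is bad and that at most $j$ of these rounds are wide. Then $V_{-1}^{t,q}=0$, and $V_j^{H,q}=1$ for $j\ge0$. For $t<H$ and $j\ge0$, the Markov property at the end of the first round gives
\begin{equation}\label{eq:rec}
V_j^{t,q}=\sum_{t<t'\le H}\ \sum_{q'\in Q}K_{t,q}^{t',q'}\Big(\mathbf 1_{\le s}V_j^{t',q'}+\mathbf 1_{>s}V_{j-1}^{t',q'}\Big).
\end{equation}
Algorithm~\ref{alg:one} evaluates this recurrence on representations.

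\begin{algorithm}[t]
\caption{Bounded-horizon approximation with one channel}\label{alg:one}
\begin{algorithmic}[1]
\Require $x=(q_0,w_0)$ and $T\ge2$
\Ensure $V_k^{0,q_0}(w_0)$
\For{$j=0,\dots,k$}
 \For{$t=H,H-1,\dots,0$ and $q\in Q$}
  \If{$t=H$} represent $V_j^{t,q}=1$ in dimension one
  \Else
   \State represent each $\mathbf 1_{\le s}V_j^{t',q'}$ by the prefix tree of its stored table
   \State represent each $\mathbf 1_{>s}V_{j-1}^{t',q'}$ by a product with a length counter
   \State represent $V_j^{t,q}$ using~\eqref{eq:rec} and Lemmas~\ref{lem:compose} and~\ref{lem:round}
  \EndIf
  \State store the table of the values $V_j^{t,q}(w)$ for $|w|\le s$
 \EndFor
\EndFor
\State \Return $V_k^{0,q_0}(w_0)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:one}
If $\Lcs$ has one channel, Algorithm~\ref{alg:one} computes a rational $S$ with $S\le\Prob_x(\tau_A>T)\le S+2^{-T}$ in time $\poly(|x|)\,2^{O((T\log T)^{1/3})}$.
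\end{proposition}
\begin{proof}
The output of a wide round is a crowd, whose members were sent during that round. Distinct wide rounds thus give disjoint crowds. The bounds on $S=V_k^{0,q_0}(w_0)$ follow from Lemma~\ref{lem:crowd}.

Let $N=T^{O(1)}$ bound the sizes of the transducers. Let $D_j$ be the largest dimension built at level $j$, with $D_{-1}=1$. The functions of level $j$ enter the right-hand side of~\eqref{eq:rec} only through their tables. Hence
\[
D_j\le H\,|Q|\,N\,\big(|\Sigma^{\le s}|+(s+2)D_{j-1}\big),
\]
and $D_k\le T^{O(k+1)}\,2^{O(s)}=2^{O(s)}$. The algorithm builds $(k+1)(H+1)|Q|$ representations, evaluates each on $2^{O(s)}$ short words, and evaluates one on $w_0$. This takes $(|x|+1)\,2^{O(s)}$ arithmetic operations.

It remains to bound the numbers. Say that a number has \emph{size} at most $\ell$ if it equals $\Lambda^{-\ell}I$ for an integer $0\le I\le\Lambda^{2\ell}$. Sizes add under multiplication, and summing $m$ terms increases the size by at most $\lceil\log m\rceil$. The weights of the transducers have size $O(T)$. A table value is the probability of an event determined by $O(T)$ phases with at most $s+T$ messages, so it has size $O(T^2)$. By the proof of Lemma~\ref{lem:compose}, an entry at level $j$ is a sum of at most $(TD_j)^{T^{O(1)}}$ products. Each product has $T^{O(1)}$ factors, which are weights, table values or entries of level $j-1$. The largest size $\ell_j$ at level $j$ therefore satisfies $\ell_j\le T^{O(1)}(\ell_{j-1}+\log D_j+1)$, which gives $\ell_k=2^{O(s)}$. All intermediate numbers thus have $(|x|+1)\,2^{O(s)}$ bits. \qed
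\end{proof}

\subsection{Several channels}

\begin{proposition}\label{prop:many}
For any number of channels, a rational $S$ with $S\le\Prob_x(\tau_A>T)\le S+2^{-T}$ can be computed in time $\poly(|x|)\,2^{O(\sqrt T)}$.
\end{proposition}
\begin{proof}
Take $s=\lceil\sqrt{\gamma T}\rceil$. Let $S$ be the probability that no instant of $[0,H)$ is bad and that there is no crowd. Lemma~\ref{lem:crowd} with $k=0$ gives the bounds on $S$.

We express $S$ as the total weight of the executions of a nondeterministic program. It stores the instant $u$ and the control state. For each channel $c$, it also stores a reader for the initial content of $c$, the position of this reader, and the word $y_c$ of fresh messages present in $c$.

At each instant $u<H$, the program advances all the readers. By Lemma~\ref{lem:reader}, the head of $c$ is then $h_c$, or the first letter of $y_c$ if $h_c=\bot$ and $y_c\ne\epsilon$. The subwords of $c$ in $\mathcal V$ are given by $\mu_{h_c}\cdot\rho_c\cdot\mu_{y_c}$, where the letters of $y_c$ are given expiry $\infty$. If $u$ is even, the program requires that the configuration is not in $A$. It then chooses which fresh messages are lost, with the probability of this choice as weight. If $u$ is odd, it chooses an enabled rule with its probability as weight, applies it, and requires $\sum_c|y_c|\le s$. At instant $H$ it performs \textsc{Finish} on all the readers.

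As in Lemma~\ref{lem:round}, the successful executions are in weight-preserving bijection with the outcomes counted by $S$. The graph of the program is acyclic, and it has $(|x|+1)^{|C|}\,T^{O(1)}\,2^{O(s)}$ vertices and edges. Dynamic programming computes its total weight, using numbers with $\poly(|x|,T)$ bits. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every pLCS $\Lcs$ and every piecewise testable set $A$, the problem $\Digits(\Lcs,A)$ can be solved deterministically in time $\poly(|x|)\,2^{O(\sqrt n)}$. If $\Lcs$ has one channel, it can be solved in time $\poly(|x|)\,2^{O((n\log n)^{1/3})}$.
\end{theorem}
\begin{proof}
Take $T=\kappa(n+1+\lceil\log(|x|+2)\rceil)$. Compute $S$ by Proposition~\ref{prop:many} or~\ref{prop:one}, and output $p^*=1-S-2^{-T}$. Then $p^*\le\Prob_x(\tau_A\le T)\le p^*+2^{-T}$. By Proposition~\ref{prop:horizon},
\[
p^*\le\Prob_x(\tau_A<\infty)\le p^*+2^{-T}+2^{-n-1}\le p^*+2^{-n}.
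\]
If $n\ge\log(|x|+2)$, then $T=O(n)$. Otherwise $2^{O(T)}$ is polynomial in $|x|$. The running times follow in both cases. \qed
\end{proof}

\begin{corollary}
The same bounds hold for approximating within $2^{-n}$ the probability that the sequence of control states belongs to a fixed $\omega$-regular language.
\end{corollary}
\begin{proof}
We use the standard reduction to reachability~\cite{ABRS05,Rab06}. The product of $\Lcs$ with a deterministic Muller automaton is a pLCS with the same channels. It has a finite attractor, that is, a finite set reached almost surely from every configuration. Consequently, almost every run enters a bottom strongly connected component and visits all its configurations infinitely often. The required probability is that of reaching a configuration of the attractor whose component is bottom and accepting. This target is finite, so Theorem~\ref{thm:upper} applies. \qed
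\end{proof}

\section{Lower bounds}\label{sec:lower}

A fixed pLCS cannot check that it has lost no message, and its loss-free runs are far less likely than the others. We separate them arithmetically: they are the runs whose probabilities have the largest denominators.

\subsection{Sweeping programs}

Let $\Gamma$ be an alphabet containing a \emph{coin letter} $\coin$, a \emph{clock letter} $\tick$ and a blank.

\begin{definition}[Sweeping and sorting programs]
A \emph{sweeping program} is a finite-state device that works on a word of $\Gamma^*$ in passes. In a pass, it scans the word from left to right and replaces each letter by one letter. It is told when a pass ends, and it keeps its state for the next one. It obeys two conditions.
\begin{enumerate}
\item It flips a fair coin when it scans $\coin$, and is deterministic otherwise. It never writes $\coin$.
\item In each pass it replaces the first $\tick$ by a blank, copies the other occurrences of $\tick$, and writes $\tick$ nowhere else. It stops after the first pass that meets no $\tick$, and then accepts or rejects according to its state.
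\end{enumerate}
A \emph{sorting program} also gives a colour, $0$ or $1$, to each letter that it writes. After each pass, the letters of colour $0$ are placed before those of colour $1$, and the order within each colour is preserved.
\end{definition}

On a word $w$ with $f$ coin letters and $R-1$ clock letters, the program makes $R$ passes. We write $\acc(w)\in\{0,\dots,2^f\}$ for the number of accepted outcomes of the coins.

Given a program $\mathcal P$ and a rational $p\in(0,1)$, we build a pLCS $\Lcs_{\mathcal P}$ over $\Gamma\cup\{\#\}$, where $\#$ is a new letter. All its weights are $1$. It has two states $\mathit{goal}$ and $\mathit{fail}$, each with an internal self-loop. Its other states are of two kinds.
\begin{itemize}
\item A \emph{receiving state} has one reception rule for each letter, all on the same channel, and an internal rule to $\mathit{fail}$. If the channel is non-empty after the loss phase, the head is thus received with probability $1/2$.
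\item A \emph{sending state} has one emission rule. If the letter just received is $\coin$, it has two instead, one for each result of the coin.
\end{itemize}
A \emph{move} is a reception followed by an emission. A pass starts with the current word followed by $\#$ in channel~$1$.

For a sweeping program there is no other channel. Each move receives a letter and sends its replacement. The pass ends with the move that receives $\#$ and sends it back.

For a sorting program there is a second channel, which is empty between passes. A pass has three stages.
\begin{enumerate}
\item Receive letters from channel~$1$, and send each replacement to channel~$1$ or~$2$ according to whether its colour is $0$ or $1$. On receiving $\#$, send it to channel~$1$.
\item Receive letters from channel~$1$ and send them back to channel~$1$. On receiving $\#$, send it to channel~$2$.
\item Transfer letters from channel~$2$ to channel~$1$, up to and including $\#$.
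\end{enumerate}
If $w_0$ and $w_1$ are the words of colours $0$ and $1$, the two channels contain $(w_0\#,w_1)$, $(w_0,w_1\#)$ and $(w_0w_1\#,\epsilon)$ after these stages, provided nothing is lost.

After the last pass, the system enters $\mathit{fail}$ if $\mathcal P$ rejects. If $\mathcal P$ accepts, it enters a receiving state $\mathit{drain}$ for channel~$1$. It stays there when it receives a letter of $\Gamma$, and enters $\mathit{goal}$ when it receives $\#$. The target $A$ is the set of configurations with control state $\mathit{goal}$. We write $x_w$ for the configuration that starts the first pass on $w$.

\subsection{Reading a count off the last digits}

\begin{lemma}\label{lem:extract}
Let $w$ have length $m\ge1$ and contain $R-1$ clock letters. Then $\acc(w)$ can be computed in polynomial time from $w$ and an answer to $\Digits(\Lcs_{\mathcal P},A)$ on input $(x_w,n)$, for any $n\ge cRm^2$. The constant $c$ depends only on $p$.
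\end{lemma}
\begin{proof}
Write $p=a/b$ in lowest terms, and let $f\le m$ be the number of coin letters of $w$. Put $M=R(m+1)$ for a sweeping program and $M=R(2m+3)$ for a sorting program. Put $J=M(2m+1)$.

\emph{The passes.} Consider a history from $x_w$ up to the first visit to $\mathit{drain}$, that is, a sequence of choices of lost messages and of rules. The marker $\#$ is never lost in it, since it is only sent just after being received, and every pass needs it. Each pass therefore ends with at most $m$ letters followed by $\#$ in channel~$1$, and nothing else.

The number of clock letters never increases, and every pass but the last erases one. So there are at most $R$ passes. A pass moves each letter and $\#$ at most once in the sweeping case. In the sorting case it moves each letter at most twice and $\#$ three times. So there are at most $M$ moves, and at most $f$ coins are flipped. The two steps of a move start with at most $m+1$ and $m$ messages, respectively.

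The probability of the history is thus a product of at most $J$ factors equal to $p$ or $1-p$, and at most $M+f$ factors $1/2$ for receptions and coins. In a loss-free history, both bounds are attained. Let $g_j$ be the probability of entering $\mathit{drain}$ with exactly $j$ letters before $\#$. We have $j=m$ exactly for the loss-free histories, and these correspond to the accepted outcomes of the coins. Hence
\begin{equation}\label{eq:G}
G_j:=2^{M+f}b^Jg_j\in\Nat,\qquad G_m=\acc(w)\,(b-a)^J .
\end{equation}

\emph{The drain.} Let $\pi_j$ be the probability of reaching $\mathit{goal}$ from $\mathit{drain}$ with $j$ letters before $\#$, and put $\pi_{-1}=1$. The marker must survive the next loss phase. Conditioning on the number $i$ of letters that survive with it gives
\[
\pi_j=\frac12\sum_{i=0}^j\binom ji(1-p)^{i+1}p^{\,j-i}\,\pi_{i-1}.
\]
Put $\eta_j=(j+1)(j+2)/2$ and $d_j=2^{j+1}b^{\eta_j}\pi_j$, so that $d_{-1}=1$. Since $\eta_j-\eta_{j-1}=j+1$, the recurrence becomes
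\[
d_j=\sum_{i=0}^j\binom ji(b-a)^{i+1}(2a)^{j-i}\,b^{\eta_{j-1}-\eta_{i-1}}\,d_{i-1}.
\]
So the $d_j$ are integers, computable in time polynomial in $j$. Every term with $i<j$ is divisible by $b$, which gives $d_j\equiv(b-a)^{j+1}d_{j-1}\pmod b$. By induction, $d_j$ is coprime to $b$.

\emph{Extraction.} We have $\Prob_{x_w}(\tau_A<\infty)=\sum_{j=0}^mg_j\pi_j$. With $\Phi=2^{M+f+m+1}b^{J+\eta_m}$, it follows that
\[
I:=\Phi\cdot\Prob_{x_w}(\tau_A<\infty)=\sum_{j=0}^mG_j\,d_j\,2^{m-j}\,b^{\eta_m-\eta_j}
\]
is an integer. As $\log\Phi=O(Rm^2)$, a suitable $c$ ensures $2^n>\Phi$, and then $I=\lceil\Phi p^*\rceil$ for any answer $p^*$. For $j<m$ we have $\eta_m-\eta_j\ge m+1$. By~\eqref{eq:G},
\[
I\equiv\acc(w)\,(b-a)^J\,d_m\pmod{b^{m+1}}.
\]
The factor $(b-a)^Jd_m$ is known and invertible modulo $b^{m+1}$. Since $0\le\acc(w)\le2^m<b^{m+1}$, this congruence determines $\acc(w)$. \qed
\end{proof}

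\subsection{Counting satisfying assignments}

Let $\varphi$ be a CNF formula with $k\ge2$ clauses of exactly three literals. Its variables are numbered $0,\dots,v-1$, and each of them occurs, so $v\le3k$. Let $\#\varphi$ be its number of satisfying assignments.

\begin{lemma}\label{lem:sat}
There are a sweeping program and a sorting program with the following property. For each of them, one can compute from $\varphi$ in polynomial time a word $w$ of length $O(k\log k)$ with $\acc(w)=\#\varphi$. This word has $O(k)$ clock letters for the sweeping program, and $O(\log k)$ clock letters for the sorting program.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log 3k\rceil$. In both cases, $w$ lists one \emph{record} for each occurrence of a literal, in the order of the clauses, followed by the clock letters. A record consists of a key of $\ell$ bits, written with the least significant bit first, the sign of the literal, one letter $\coin$ and a terminator. Different fields use different letters.

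In its first pass, the program replaces each $\coin$ by a random truth value for the variable of that occurrence. It also checks that each of the $k$ groups of three records contains a true literal. It remains to check that all occurrences of a variable have received the same value. The outcomes that pass both checks are in bijection with the satisfying assignments.

\emph{Sweeping program.} The key is the number of the variable, and there are $v$ clock letters. In each of the $v$ passes after the first, the program subtracts $1$ modulo $2^\ell$ from every key. This needs only a borrow bit, which also reveals whether the key was $0$. The program checks that all the records whose key was $0$ in this pass carry the same value. In pass $i+2$, these are exactly the occurrences of variable $i$.

\emph{Sorting program.} Order the $3k$ occurrences by variable, breaking ties arbitrarily. The key of an occurrence is its rank in this order, starting from $0$. Its record has an additional flag, which tells whether the occurrence of the preceding rank has the same variable. There are $\ell$ clock letters.

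In each of the first $\ell$ passes, the program replaces the first remaining key bit of each record by a blank, and uses this bit as the colour of the rest of the record. Blanks and clock letters get colour $0$ and are skipped when records are parsed. Apart from these letters, each record stays contiguous. The $\ell$ passes thus perform a radix sort, after which the records are in order of rank. In the last pass, which it recognizes by the absence of key bits, the program checks that every flagged record carries the same value as the preceding one. \qed
\end{proof}

Computing $\#\varphi$ is $\#\mathrm P$-complete~\cite{Val79}. ETH states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{\delta v})$. By the sparsification lemma, it excludes time $2^{o(k)}$, where $k$ is the number of clauses~\cite{IPZ01}.

\begin{theorem}\label{thm:lower}
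For every rational $p\in(0,1)$, there are a pLCS $\Lcs_1$ with one channel and a pLCS $\Lcs_2$ with two channels, both with loss probability $p$, and targets $A_1$ and $A_2$, each given by one control state, such that:
\begin{enumerate}
\item both problems $\Digits(\Lcs_i,A_i)$ are $\#\mathrm P$-hard under polynomial-time Turing reductions;
\item under ETH, $\Digits(\Lcs_1,A_1)$ cannot be solved in time
\[\poly(|x|)\,2^{o(n^{1/3}/\log^{2/3}n)};\]
\item under ETH, $\Digits(\Lcs_2,A_2)$ cannot be solved in time
\[\poly(|x|)\,2^{o(n^{1/2}/\log^{3/2}n)}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the systems associated with the two programs of Lemma~\ref{lem:sat}. By Lemma~\ref{lem:extract}, $\#\varphi$ is computed in polynomial time from one query with $|x|=O(k\log k)$. We may take $n=\Theta(k^3\log^2k)$ for $\Lcs_1$, and $n=\Theta(k^2\log^3k)$ for $\Lcs_2$. This proves item~1. For these values of $n$, the quantities $n^{1/3}/\log^{2/3}n$ and $n^{1/2}/\log^{3/2}n$ are respectively $\Theta(k)$. An algorithm as in item~2 or~3 would therefore decide satisfiability in time $2^{o(k)}$. \qed
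\end{proof}

\begin{remark}
The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $\log n$ for one channel, and by a factor $\log^{3/2}n$ for two or more. In particular, under ETH, the fixed system $\Lcs_2$ is strictly harder to approximate than every system with one channel.
\end{remark}

\section{Individual probabilities}\label{sec:real}

We now fix the initial configuration as well, so that the probability is a single real number. A real number is \emph{polynomial-time computable} if it can be approximated within $2^{-n}$ in time polynomial in $n$~\cite{Ko91}. The class $\#\mathrm P_1$~\cite{Val79} consists of the functions
\begin{equation}\label{eq:sharp}
F(j)=\big|\{y\in\{0,1\}^{\ell(j)}:B(j,y)\}\big|,
\end{equation}
where $\ell$ is a polynomial and $B$ is decidable in time polynomial in $j$. Their argument $j$ is written in unary.

\subsection{Cancelling the lossy runs}

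Starting from an empty channel, the system has to generate its own inputs. The probability then mixes inputs of all lengths, and the argument of Lemma~\ref{lem:extract} no longer applies. Instead, we make the lossy runs cancel. For $m\ge0$, put
\[
\omega_m=2^{-(2m+1)(m+3)}\,(1-p)^{(2m+1)^2+(m+1)(2m+1)(4m+1)} .
\]

\begin{lemma}\label{lem:cancel}
For every sweeping program and every rational $p\in(0,1)$, there is a one-channel pLCS with loss probability $p$ that, started with an empty channel, reaches a certain control state with probability
\[
\frac12+\frac12\sum_{m\ge0}\acc\big((\coin\tick)^m\big)\,\omega_m .
\]
\end{lemma}
\begin{proof}
Add to $\Lcs_{\mathcal P}$ an initial state with two emission rules of weight $1$. The first sends $\coin$, after which the system sends $\tick$ and returns to the initial state. The second sends $\#$ and starts the first pass. The resulting system almost surely enters $\mathit{goal}$ or $\mathit{fail}$. Indeed, the generation stops almost surely. After that, at least every second step starts in a receiving state, which leads to $\mathit{fail}$ with probability at least $1/2$.

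Consider a loss-free history that generates $(\coin\tick)^m\#$ and reaches $\mathit{goal}$. It makes $m+1$ choices in the initial state, $m$ coin flips, $(m+1)(2m+1)$ moves, and $2m+1$ receptions in $\mathit{drain}$. Each of these contributes a factor $1/2$, and their total is $(2m+1)(m+3)$. Each move contributes $4m+1$ factors $1-p$. The generation contributes $m(2m+1)$ such factors, and the drain $(m+1)(2m+1)$. The history therefore has probability $\omega_m$. So the probability of reaching $\mathit{goal}$ without any loss is $P_0=\sum_m\acc((\coin\tick)^m)\,\omega_m$.

Now attach a random bit, its \emph{tag}, to every message. Each emission rule is replaced by two rules of weight $1$, one for each tag, and each reception rule is provided for both tags. A state with an emission rule has only emission rules, so the law of the untagged history is unchanged. Given this history, the tags are independent and uniform.

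The control state records the sum modulo $2$ of all the tags sent and received. From $\mathit{goal}$, the system goes to a new target state if this sum is $0$, and to a sink otherwise. From $\mathit{fail}$, it goes to the target or to the sink with probability $1/2$ each.

The channel is empty when $\mathit{goal}$ is entered, and the tag of each received message has been counted twice. The recorded sum is thus the sum of the tags of the lost messages. It is $0$ if no message was lost, and uniform otherwise. The target is therefore reached with probability $P_0+(1-P_0)/2$. \qed
\end{proof}

\subsection{A characterization}

\begin{theorem}\label{thm:real}
Let $p\in(0,1)$ be rational. The following statements are equivalent:
\begin{enumerate}
\item every function of $\#\mathrm P_1$ is computable in polynomial time;
\item for every pLCS, piecewise testable set $A$ and configuration $x$, the number $\Prob_x(\tau_A<\infty)$ is polynomial-time computable;
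\item for every one-channel pLCS with loss probability $p$, the probability of reaching a given control state from a configuration with empty channel is polynomial-time computable.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$. The first $T$ steps from $x$ can be simulated in polynomial time from $h=T(|x|+T+1)$ uniform digits in $\{0,\dots,\Lambda-1\}$. Hence $T\mapsto\Lambda^h\,\Prob_x(\tau_A\le T)$ is in $\#\mathrm P_1$. By Proposition~\ref{prop:horizon}, it suffices to evaluate this function at some $T=O(n)$.

$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Let $F$ be as in~\eqref{eq:sharp}. We first describe a sweeping program and an integer $d$ such that, for all large $j$,
\begin{equation}\label{eq:pad}
\acc\big((\coin\tick)^m\big)=2^{m-\ell(j)}F(j)\qquad\text{when }m=j^d .
\end{equation}
The first pass replaces the coin letters by random bits. These $m$ cells then serve as a tape with several tracks, and $m$ passes remain. In $O(\log m)$ passes, the program writes $m$ in binary at the start of a second track. To do so, it repeatedly crosses out every second remaining cell, and it writes the parity found in one pass during the next.

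The program then simulates a one-tape Turing machine that computes $j=\lfloor m^{1/d}\rfloor$ and decides $B(j,y)$, where $y$ consists of the first $\ell(j)$ random bits. One pass simulates one step. The new content of each cell is written one position to the right, at which point both its neighbours have been read. For large $j$ the machine takes $j^{O(1)}$ steps, with an exponent independent of $d$. For $d$ and then $j$ large enough, both this number and $\ell(j)$ are below $m/3$, so neither the passes nor the cells run out. The program keeps the verdict in its state until it stops. This proves~\eqref{eq:pad}.

Write $c_m=\acc((\coin\tick)^m)\le2^m$. By Lemma~\ref{lem:cancel} and (3), the number $P_0=\sum_mc_m\omega_m$ is polynomial-time computable. The definition of $\omega_m$ gives $\omega_{m+1}\le2^{-4m-9}\omega_m$, and hence
\[
0\le\sum_{i>m}c_i\omega_i\le2^{-7}\omega_m .
\]
Given $m$, compute a rational $P'$ with $|P'-P_0|\le\omega_m/4$, which needs $O(m^3)$ digits. For $i=0,1,\dots,m$ in turn, $c_i$ is the integer nearest to $(P'-\sum_{i'<i}c_{i'}\omega_{i'})/\omega_i$. Thus $c_m$ is computable in time polynomial in $m$. By~\eqref{eq:pad}, $F(j)$ is computable in time polynomial in $j$. \qed
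\end{proof}

Let $\mathrm E$ and $\mathrm{NE}$ denote deterministic and nondeterministic time $2^{O(n)}$.

\begin{corollary}
Assume $\mathrm E\ne\mathrm{NE}$. For every rational $p\in(0,1)$, some one-channel pLCS with loss probability $p$, started with an empty channel, reaches a control state with a probability that is not polynomial-time computable. This number cannot be obtained from real algebraic numbers by finitely many field operations and applications of $\exp$, $\log$, $\sin$ and $\arctan$.
\end{corollary}
\begin{proof}
Statement (1) of Theorem~\ref{thm:real} puts every unary language of $\mathrm{NP}$ in $\mathrm P$, which implies $\mathrm E=\mathrm{NE}$~\cite{Book74}. Hence (3) fails. The polynomial-time computable reals form a real closed field that is closed under the functions listed~\cite{Ko91}. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

The depth needed for $n$ digits is at most linear in $n$, but the cost of computing them is governed by the lifetimes of the messages. Under ETH, the worst case over fixed systems and piecewise testable targets is $2^{n^{1/3+o(1)}}$ with one channel and $2^{n^{1/2+o(1)}}$ with two or more, up to a polynomial in the size of the initial configuration. Even for a single probability, time polynomial in $n$ is in general possible only if unary counting is easy.

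Besides the logarithmic gaps, two questions remain. The first is whether the exponent $1/3$ holds for arbitrary regular targets, for which we have no analogue of profiles. The second concerns the $\nu$-pLCS of~\cite{FFY26}. There, a burst creates many messages of the same age, so the proof of Lemma~\ref{lem:crowd} fails, and the cost of precision may depend on the tail of the burst distribution.

\end{document}
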